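# Tracking in clutter with subquadratic memory — the exact limit for Gaussian dynamics and random measurement directions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Clutter makes the posterior density of a tracked shape multi-modal, and trackers respond by carrying many hypotheses. We determine what this gains when memory is limited. The shape has $d$ degrees of freedom and linear Gaussian dynamics. Each frame supplies of order $d$ noisy, cluttered measurements along independent Gaussian directions. For any fixed number of frames, as $d\to\infty$, no tracker that reads the measurements serially and stores $o(d^2)$ bits can beat a filter that propagates one estimate with precomputed gains. Computation is unrestricted. The least attainable error is given exactly by a Riccati equation whose measurement precision depends on the current error. When memory is limited only between frames, we give upper and lower bounds which agree whenever a scalar equation has a unique root. With $O(d^2)$ bits the error can be smaller by an arbitrarily large factor.

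## 1 Tracking with limited memory

The aim here is to find the best accuracy that any recursive tracker can reach when it cannot store a full covariance matrix. Isard and Blake (1998) showed experimentally that a set of weighted hypotheses survives clutter which defeats a Kalman filter. Their CONDENSATION algorithm works within a fixed resource and has no Riccati equation. This raises the question of how large the resource must be before additional hypotheses are of any use.

We answer it for a high-dimensional version of their model. Their linear stochastic dynamics and Poisson clutter are retained, but the measurement directions are made random. A serial tracker with $o(d^2)$ bits may fill them with samples, mixture components, low-rank covariances or anything else. Asymptotically it does no better than a single hypothesis, and its optimal error obeys a Riccati equation.

### 1.1 Sample sets and single hypotheses

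Particle filters can need exponentially many samples in high dimension (Bengtsson et al., 2008). That is a property of importance weighting, and does not exclude a better use of a small sample set, such as the ensemble Kalman filter (Evensen, 1994).

Single-hypothesis methods for random measurements are well developed. They include optimal on-line learning rules (Kinouchi and Caticha, 1992; Opper, 1998) and approximate message passing (Rangan, 2011; Ziniel and Schniter, 2013). Closest to this paper, Manoel et al. (2017) analyse message passing on successive batches. They characterise the best procedure *among those that retain only coordinate marginals*. Our algorithm is of the same family. The new result is a converse that makes no assumption about what is retained.

### 1.2 Riccati equations in clutter

Fortmann et al. (1985) approximated the error of the probabilistic data-association filter by a Riccati equation with a scalar factor for the information lost to clutter. Their factor depends on the predicted error. A related factor, which does not, appears in Cramér–Rao bounds for clutter (Niu et al., 2001). The first is an approximation for one filter, while the second is a bound that need not be attainable. The equation obtained here for serial trackers is a bound for all subquadratic ones, and is attained.

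### 1.3 Lower bounds on memory

Raz (2016) proved that learning parities quickly requires quadratic memory. For Gaussian linear regression to accuracy $\epsilon$, Sharan et al. (2019) showed that subquadratic memory forces of order $d\log\log(1/\epsilon)$ samples. Recent preprints raise this to order $d\log(1/\epsilon)$, even without noise (OpenAI, 2026a), with the explicit bound $2^{-16}d\log_2(1/\epsilon)$ (OpenAI, 2026b).

Those results concern a static parameter and hold up to constant factors. We require fixed positive noise and fixed accuracy. In return we obtain the exact error, for moving states and nonlinear observations.

## 2 A high-dimensional tracking problem

Limits are taken as $d\to\infty$ with the number of frames fixed. For vectors of any length, $|u|$ is the Euclidean norm, and

$$\langle u,v\rangle=u\cdot v/d,\qquad \|u\|^2=\langle u,u\rangle,\qquad \overline{\mathrm{tr}}=d^{-1}\mathrm{tr}.$$

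A *bounded matrix* is a deterministic sequence of matrices with $O(d)$ rows and columns and bounded operator norm. We write $U\lesssim U'$ if $\mathbb P(U>U'+\epsilon)\to0$ for every $\epsilon>0$.

### 2.1 Dynamics

The state $x_t$ and the shape $X_t\in\mathbb R^d$ satisfy

$$x_0=B_0w_0,\qquad x_t=A_tx_{t-1}+B_tw_t,\qquad X_t=Cx_t. \tag{1}$$

The $w_t$ are independent standard normal vectors, and $A_t,B_t,C$ are bounded matrices. No stability or invertibility is assumed, so second-order dynamics and static shapes are both included.

### 2.2 Measurement

Frame $t$ has $M_t$ measurement lines, or *normals*, with $M_t/d\to\alpha_t\in(0,\infty)$. The noisy displacements of the curve along them are

$$Y_t=H_tX_t+\sigma n_t. \tag{2}$$

Here $\sigma>0$, the vector $n_t$ is standard normal, and $H_t$ has independent $N(0,1/d)$ entries. These are independent of each other, of other frames and of the state.

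The tracker sees $H_t$ and, on each normal $j$, an observation $Z_{tj}$ drawn independently from a fixed kernel $W(\cdot\,|Y_{tj})$. The kernel is arbitrary, with values in a standard Borel space. In the *clutter model*, $Z_{tj}$ is a Poisson set of density $\lambda$ on the line, to which the point $Y_{tj}$ is added with probability $1-q$, where $0<q<1$.

The randomness of $H_t$ is an idealisation, and the results depend on it. Directions that are fixed and known in advance would cost nothing to remember.

### 2.3 Trackers

A *frame tracker* with $S$ bits has a memory $m_t\in\{0,1\}^S$. Both $m_t$ and the estimate $\hat x_t$ are arbitrary measurable functions of $m_{t-1}$, $H_t$, $Z_t$ and independent random numbers. Workspace within a frame is unlimited.

A *serial tracker* is defined in the same way, but receives one row of $H_t$ and its observation at a time. It must return to $S$ bits after each.

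The update functions may depend on the model, on $d$ and on time. Quantities that do not depend on the data, such as precomputed gains, therefore occupy no memory.

## 3 The information in one normal

Suppose that $X_t$ were observed directly in white noise of precision $\gamma_t\ge0$. The Kalman covariance would satisfy $P_0=B_0B_0^T$ and

$$\bar P_t=A_tP_{t-1}A_t^T+B_tB_t^T,\qquad P_t=\bar P_t-K_t(\gamma_t)C\bar P_t, \tag{3}$$

with gain $K_t(\gamma)=\gamma\bar P_tC^T(I+\gamma C\bar P_tC^T)^{-1}$.

The shape variance $\overline{\mathrm{tr}}(CP_tC^T)$ is non-increasing and Lipschitz in $\gamma_1,\dots,\gamma_t$, uniformly in $d$. We assume that it converges, which can always be arranged along a subsequence. The limit is written $V_t(\gamma_t)$, suppressing the earlier precisions. Let $\rho_t=\lim\mathbb E\|X_t\|^2$.

For $0\le V\le\rho_t$, take independent scalars $\omega\sim N(0,\rho_t-V)$, $\zeta\sim N(0,V)$ and $n\sim N(0,1)$. Put $Y=\omega+\zeta+\sigma n$ and $Z\sim W(\cdot\,|Y)$. Thus $\omega$ is a predicted displacement and $\zeta$ is its error. Define

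$$J_t(V)=\sigma^{-2}\,\mathbb E\big[\mathbb E(n\,|\,\omega,Z)^2\big]. \tag{4}$$

This function is continuous, non-increasing and at most $1/(V+\sigma^2)$ (appendix A.1). When $Z=Y$ it equals $1/(V+\sigma^2)$.

In the clutter model put $\tau^2=V+\sigma^2$, and let $\phi_\tau$ be the $N(0,\tau^2)$ density. Then

$$\mathbb E(n\,|\,\omega,Z)=\frac{\sigma}{\tau^2}\;\frac{\sum_{z\in Z}(z-\omega)\phi_\tau(z-\omega)}{q\lambda/(1-q)+\sum_{z\in Z}\phi_\tau(z-\omega)},$$

a multiple of the usual data-association innovation. In this case $J_t(V)=\tau^{-2}I(\lambda\tau)$ for a positive, non-increasing function $I$ (appendix D).

## 4 The limit of subquadratic tracking

Fix a frame $t$ and a bounded matrix $\Gamma$, which selects the error to be measured. Write

$$\mathrm{err}_t=\|\Gamma(\hat x_t-x_t)\|^2,\qquad e_t(\gamma)=\overline{\mathrm{tr}}(\Gamma P_t\Gamma^T),$$

where $P_t$ is computed from (3) with precisions $\gamma=(\gamma_1,\dots,\gamma_t)$.

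**Theorem 1 (Serial tracking)** *In the model of section 2, suppose that each $J_t$ is strictly positive, as it is for clutter. Define $\gamma_1,\gamma_2,\dots$ successively by*

$$\int_0^{\gamma_t}\frac{\mathrm d\gamma}{J_t(V_t(\gamma))}=\alpha_t. \tag{5}$$

*(a) Every serial tracker with $o(d^2)$ bits has $\mathrm{err}_t\gtrsim e_t(\gamma)$.*

*(b) For every $\epsilon>0$, the algorithm of section 5 gives a serial tracker with $O(d\log d)$ bits and $\mathrm{err}_t\lesssim e_t(\gamma)+\epsilon$.*

A frame tracker can revisit the normals of the current frame, and (5) is replaced by

$$\gamma_t=\alpha_tJ_t(V_t(\gamma_t)). \tag{6}$$

The right side is continuous, bounded and non-decreasing in $\gamma_t$. Let $\gamma^-$ be obtained by taking the least root at every frame, and $\gamma^+$ by taking the greatest.

**Theorem 2 (Frame tracking)** *In the model of section 2, for any kernel $W$:*

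*(a) Every frame tracker with $o(d^2)$ bits has $\mathrm{err}_t\gtrsim e_t(\gamma^+)$.*

*(b) For every $\epsilon>0$, the algorithm of section 5 gives a frame tracker that carries only its current estimate, in $O(d\log d)$ bits, and has $\mathrm{err}_t\lesssim e_t(\gamma^-)+\epsilon$.*

The two bounds agree if (6) has one root at each frame. When it has several we have not determined the optimum for frame trackers. Theorem 1 needs no such condition.

**Proposition 3 (Uniqueness)** *Equation (6) has one root if $Z=Y$. In the clutter model it has one root, whatever $\lambda$ and $\alpha_t$, if the predicted variance satisfies $V_t(0)<8q(1+2q)\sigma^2$.*

The lower bounds rest on the following idea. The score of a frame with respect to the shape is $H^Tn/\sigma$. The Fisher information kept by the memory is the energy of the part of this score that can be reconstructed from the memory and the true state. Split $n$ into its posterior mean and a remainder. The remainder is spread over of order $d$ directions, and preserving its contribution would mean recording how $H^T$ acts on all of them. With $o(d^2)$ bits only the posterior mean contributes, and its energy is given by (4). Appendices A and B contain the proof.

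## 5 The single-hypothesis algorithm

Each pass over a frame uses a scalar function $f(\omega,Z)$ approximating $\mathbb E(n\,|\,\omega,Z)$, together with the constants

$$\mu=\mathbb E[nf]/\sigma,\qquad c=\mathbb E[\partial_\omega f],\qquad \nu=\mathbb E[f^2]. \tag{7}$$

On pass $k$ these are taken at variance $V_t(\gamma^{(k-1)})$, where $\gamma^{(0)}=0$ and $\gamma^{(k)}=\alpha_t\mu_k^2/\nu_k$. If $J_t(V_t(0))=0$ the frame is ignored.

> **Iterate**
>
> 1. **Predict** $\bar x=A_t\hat x_{t-1}$. Set $u_1=C\bar x$, $\beta_1=0$ and $g_0=0$.
> 2. For a fixed number of passes $k=1,2,\dots$:
>
>    (a) **Measure** on every normal, and form a pseudo-observation of the shape:
>    $$\omega_k=H_tu_k-\beta_kg_{k-1},\qquad g_{kj}=f_k(\omega_{kj},Z_{tj}),\qquad R_k=\frac{H_t^Tg_k-\alpha_tc_ku_k}{\alpha_t\mu_k}.$$
>    (b) **Correct**, with the precomputed gain $K=K_t(\gamma^{(k)})$:
>    $$\hat x_t=\bar x+K(R_k-C\bar x),\qquad u_{k+1}=C\hat x_t,\qquad \beta_{k+1}=\frac{\overline{\mathrm{tr}}(CK)}{\alpha_t\mu_k}.$$
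> 3. **Retain** $\hat x_t$. The last $\gamma^{(k)}$ is the precision used in (3).

For serial operation, divide each frame into a large fixed number of equal sub-frames, with no motion between them, and make one pass over each. Only the estimate and the running sum $H^Tg_1$ are then stored.

## 6 Applying the limit

### 6.1 Regression without clutter

Take a single frame with $X\sim N(0,\rho I)$ and $Z=Y$. Then $V(\gamma)=\rho/(1+\rho\gamma)$, and (5) becomes

$$\alpha=\log\frac\rho V+\sigma^2\Big(\frac1V-\frac1\rho\Big). \tag{8}$$

This is the exact number of samples per dimension needed to reach error $V$ with $o(d^2)$ bits. For $\rho=1$ and $V=\sigma^2=10^{-4}$ it is about $10.2$. By (6), about $2.0$ suffice if the samples can be revisited.

### 6.2 Quadratic memory in clutter

Take the same shape in clutter, with $\sigma\le1$. Since $J(V)\le1/V$, every subquadratic serial tracker has limiting error at least $\rho e^{-\alpha}$, however small $\sigma$ may be.

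Now put $I_0=I(\lambda\sqrt{\rho+1})$ and fix $\alpha>1/I_0$. Every root of (6) satisfies $1/V\ge\alpha I_0/(V+\sigma^2)$, so

$$V\le\sigma^2/(\alpha I_0-1).$$

A serial tracker with $O(d^2)$ bits can approach this value by storing the frame and then running the algorithm. Rounding the entries of $H$ to multiples of $\delta/\sqrt d$ gives independent centred errors, with operator norm $O(\delta)$. The passes are Lipschitz in $H$ on bounded sets, and use only finitely many bits of each $Z_j$ (appendix C.2).

The ratio of the two errors is unbounded as $\sigma\to0$. Hence $o(d^2)$ cannot be replaced by $O(d^2)$ in theorem 1, at any clutter density.

### 6.3 Sample sets

A set of $N$ weighted hypotheses, at $b$ bits per number, occupies $O(Nbd)$ bits. Suppose that $Nb=o(d)$ and that (6) has unique roots. Then no rule for placing, weighting or resampling the hypotheses improves asymptotically on $N=1$, even if it uses the exact posterior within each frame. This is consistent with the experiments of Isard and Blake (1998), in which $N$ was much larger than $d$.

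### 6.4 Long sequences

For the clutter model with time-independent parameters, the lower bounds persist for all time. Reveal $x_{t-T}$ to the tracker and subtract its effect from the later measurements. What remains is a $T$-frame problem with $B_0=0$. The theorems hold for every sequence of trackers, and hence uniformly over trackers. The bound for that problem therefore applies uniformly in $t\ge T$.

## 7 Conclusions

For linear Gaussian dynamics and random measurement directions, serial tracking with subquadratic memory has an exact solution. One estimate is propagated, and its error follows (3) and (5). Further storage is asymptotically useless until it is comparable with a covariance matrix.

Several questions remain. First, the trade-off at memory $\delta d^2$, for fixed $\delta$, is unknown. Secondly, the optimal frame tracker is not identified when (6) has several roots. Thirdly, the proof uses both the Gaussian prior and positive measurement noise, so switching dynamics and noiseless sensors need further ideas. Finally, real contour normals are far from random, and it would be valuable to know how much structure they need before a small sample set can help.

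## A Information retained from one frame

Collect all the $w_t$ into one standard normal vector $w$ of length $O(d)$. Then $X_t=L_tw$ for a bounded matrix $L_t$. In this appendix the frame is fixed and its index is dropped. Let $\mathcal S$ consist of the tracker's random numbers and all its earlier memory states.

### A.1 Continuity of conditional means

We use the following fact. Suppose two laws for a pair $(U,O)$ have bounded fourth moments of $U$, and their total variation distance tends to zero. Then the difference of the two functions $\mathbb E(U|O)$ tends to zero in probability, and their squares are uniformly integrable. For bounded $U$ the mean absolute difference is at most a constant times the distance. The general case follows by truncation.

In (4), $\mathbb E(n|\omega,Y)=\sigma(Y-\omega)/(V+\sigma^2)$, which gives $J(V)\le1/(V+\sigma^2)$. Write $\omega$ as a multiple of a standard normal $\omega_0$. The law of $(\omega_0,Y)$ is a non-degenerate Gaussian, continuous in total variation in its parameters. Hence (4) is continuous in the variances of $\omega$, $\zeta$ and $\sigma n$. It also changes little, uniformly in $V$, if a very weak Gaussian observation of $Y$ is appended to $Z$.

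Finally, increasing $V$ amounts to replacing $\omega$ by a noisy multiple of itself. So $J$ is non-increasing, by Jensen's inequality.

### A.2 Perturbed frames

Put $\rho_d=\mathbb E\|X\|^2$, so that $\|X\|^2-\rho_d$ has variance $O(1/d)$. For small $s\ge0$ let $\sigma_s^2=\sigma^2-s\rho_d\ge\sigma^2/2$. A *frame of type $s$* is defined as follows:

- the entries of $H$ have variance $(1+s)/d$;
- $Y=HX+r$ with $r\sim N(0,\sigma_s^2I)$, and $Z$ is drawn from $Y$ as before;
- there is a side observation $\Pi=\sqrt s\,(X,Y)+N$, with $N$ standard normal.

Type $0$ is the true frame. Write $\mathcal D_s=(\mathcal S,H,Z,\Pi)$. Let $v(s)\in[0,\rho]$ be the largest constant such that $\|X-\hat X\|^2\gtrsim v(s)$ for every sequence of estimates based on $\mathcal D_s$.

Fix $0\le s<s'$. The *reference frame* is a frame of type $s'$ whose side observation has its precision reduced to a value $p\in[s,s']$, chosen below. Call its matrix $H'$, its noise $r'$ and its data $\mathcal D'$. Let $\mathcal D'_\ell$ omit everything attached to the first $\ell$ normals, and put

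$$\Sigma_\ell=\mathrm{Cov}\big((X,Y_{>\ell})\,|\,\mathcal D'_\ell\big).$$

A Gaussian observation of precision $p$ satisfies $\frac{\mathrm d}{\mathrm dp}\mathbb E\,\mathrm{tr}\,\Sigma_\ell=-\mathbb E\,\mathrm{tr}\,\Sigma_\ell^2$. This standard identity is a common means of reducing correlations (see El Alaoui and Montanari, 2022). It gives

$$\int_s^{s'}\sum_\ell2^{-\ell}\,\mathbb E\,\mathrm{tr}\,\Sigma_\ell^2\;\mathrm dp=O(d).$$

We can therefore choose $p$, depending on $d$, so that for every fixed $\ell$

$$\mathbb E\,\mathrm{tr}\,\Sigma_\ell^2=O(d),\qquad \mathbb E\,\mathrm{tr}\,\mathrm{Cov}(r'|\mathcal D')^2=O(d). \tag{9}$$

The second bound follows from the first with $\ell=0$, since $r'=Y-H'X$ and $H'$ has bounded operator norm outside an exponentially unlikely event.

Put $g=\mathbb E(r'|\mathcal D')$. Constants in $O(\cdot)$ may depend on $s,s'$. The symbol $\epsilon(s')$ denotes a quantity, independent of $s$ and $d$, that tends to zero with $s'$.

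**Lemma 4** $\ \|g\|^2\lesssim\alpha\sigma^4J(v(s'))+\epsilon(s')$.

**Proof:** Fix $\ell$, and let $h=(h_1,\dots,h_\ell)$ be the omitted rows. Put $\hat X=\mathbb E(X|\mathcal D'_\ell)$ and $D=X-\hat X$, and let $D'$ be a conditionally independent copy of $D$. By (9), both $\langle D,D'\rangle$ and $\langle D,\hat X\rangle$ tend to zero in probability. Hence $\|D\|^2-\hat V\to0$, where $\hat V=(\rho-\|\hat X\|^2)_+$. Also $\hat V\gtrsim v(s')$, because $\mathcal D'_\ell$ can be simulated from $\mathcal D_{s'}$.

Following Diaconis and Freedman (1984), let $\chi(\theta)$ be the characteristic function of $(h_j\cdot D)_{j\le\ell}$ given $(\mathcal D'_\ell,h)$. Averaging over $h$,

$$\mathbb E(\chi|\mathcal D'_\ell)=\mathbb E\big(e^{-(1+s')|\theta|^2\|D\|^2/2}\,\big|\,\mathcal D'_\ell\big),\qquad \mathbb E(|\chi|^2|\mathcal D'_\ell)=\mathbb E\big(e^{-(1+s')|\theta|^2\|D-D'\|^2/2}\,\big|\,\mathcal D'_\ell\big).$$

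So $\chi(\theta)-e^{-(1+s')|\theta|^2\hat V/2}\to0$ in probability. We can therefore construct $\zeta_j$ with $h_j\cdot D-\zeta_j\to0$ which, given $(\mathcal D'_\ell,h)$, are independent $N(0,(1+s')\hat V)$. The construction does not involve $r'_1,\dots,r'_\ell$.

Write $Y_j=h_j\cdot\hat X+\zeta_j+r''_j$. Then $r''_j-r'_j\to0$, in mean square by uniform integrability. A vanishing shift of a Gaussian is small in total variation. So, up to a vanishing error in total variation, the $r''_j$ are $N(0,\sigma_{s'}^2)$ and independent of $(\mathcal D'_\ell,h,\zeta)$.

Under that law, given $\mathcal D'_\ell$, the $\ell$ normals are independent copies of the experiment in (4) at variance $\hat V$, perturbed as in A.1. The conditional means of their noises have bounded fourth moments. Their second moment is $\lesssim y$, where $y=\sigma^4J(v(s'))+\epsilon(s')$. By A.1,

$$\limsup_d\ \mathbb E\Big(\frac1\ell\sum_{j\le\ell}g_j^2-y\Big)_+=O(\ell^{-1/2}).$$

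The normals are exchangeable, so convexity gives the same bound for the average over all of them. Let $\ell\to\infty$. ∎

### A.3 Short messages

The next lemma is the only place where the memory bound is used. The use of many posterior samples to overcome a union bound is related to arguments of Subag (2018) and Marsden et al. (2022).

**Lemma 5** *Let $(w,\eta)$ be random and let $\mathcal D$ be data, with*

$$\mathbb E(\eta|\mathcal D)=0,\qquad \mathbb E\,\mathrm{tr}\,\mathrm{Cov}(\eta|\mathcal D)^2=O(d),\qquad \mathbb E|\eta|^4=O(d^2).$$

*Let $G^*$ be an $M\times d$ standard normal matrix independent of $(w,\eta,\mathcal D)$. Let $m$ be an $S$-bit function of $(\mathcal D,G^*)$, with $S\ge1$. Let $u$ be a function of $(\mathcal D,w,m)$ with $|u|^2=O(d)$ everywhere. Then*

$$\mathbb E|\eta^TG^*u|=O(dS^{1/4}).$$

**Proof:** Put $\Lambda=d/\sqrt S$. Split $\eta=\eta^++\eta^-$, where $\eta^+$ lies in the eigenspaces of $\mathrm{Cov}(\eta|\mathcal D)$ with eigenvalue above $\Lambda$. Then $\mathbb E|\eta^+|^2=O(d/\Lambda)$, so $\mathbb E|G^{*T}\eta^+|^2=O(d\sqrt S)$. By Cauchy–Schwarz, $\eta^+$ contributes $O(dS^{1/4})$.

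Given $\mathcal D$, draw $S$ independent copies $(w_a,\eta_a)$ of $(w,\eta^-)$, independently of $G^*$. Each has the same joint law with $(\mathcal D,G^*,m)$ as the original. Hence

$$S\,\mathbb E|\eta^{-T}G^*u|\ \le\ \mathbb E\max_{m',\,\pm}\ \sum_{a=1}^S\pm\,\eta_a^TG^*u(\mathcal D,w_a,m'),$$

where the maximum is over all messages $m'$ and all signs.

Given $\mathcal D$ and the copies, this is a maximum of $4^S$ centred Gaussian variables. Each has variance at most $O(Sd)\,\|\sum_a\eta_a\eta_a^T\|_{\rm op}$. Bounding the deviation of this matrix from its conditional mean in Frobenius norm gives

$$\mathbb E\Big\|\sum_a\eta_a\eta_a^T\Big\|_{\rm op}\le S\Lambda+\big(S\,\mathbb E|\eta|^4\big)^{1/2}=O(d\sqrt S).$$

The expected maximum is therefore $O\big(\sqrt S\cdot(Sd\cdot d\sqrt S)^{1/2}\big)=O(S\cdot dS^{1/4})$. ∎

### A.4 The reconstructible part of the score

**Lemma 6** *In a frame of type $s<s'$, let $m$ be a function of $\mathcal D_s$ with $o(d^2)$ bits. Let $\Gamma$ be a bounded matrix with $d$ rows, and let $\varphi$ be a function of $(w,\mathcal S,m)$ with $\|\varphi\|\le1$. Then*

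$$\sigma_s^{-2}\langle\Gamma\varphi,H^Tr\rangle\ \lesssim\ \big(\alpha J(v(s'))\,\overline{\mathrm{tr}}(\Gamma\Gamma^T)\big)^{1/2}+\epsilon(s')\|\Gamma\|_{\rm op}.$$

**Proof:** We may assume $\|\Gamma\|_{\rm op}=1$.

*Step 1: simulate the frame from the reference frame.* Write $H'=\sqrt{(1+s')/d}\;G$, and take an independent standard normal matrix $G^*$. With $a^2=(1+s)/(1+s')$ and $b^2=1-a^2$, put

$$\tilde G=aG+bG^*,\qquad G^\circ=bG-aG^*,\qquad H=\sqrt{(1+s)/d}\;\tilde G.$$

Then $\tilde G$ and $G^\circ$ are independent standard normal matrices, and

$$G^*=b\tilde G-aG^\circ. \tag{10}$$

The matrix $H'-H$ is independent of $H$, with entries of variance $(s'-s)/d$. Given $(w,\mathcal S,H)$, the vector $r=Y-HX$ is therefore white Gaussian with variance

$$\sigma_s^2+(s'-s)(\|X\|^2-\rho_d).$$

Degrade the side observation from precision $p$ to $s$, and regard the extra random numbers as part of $\mathcal D'$.

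The relative entropy of a frame of type $s$ with respect to this simulation is $O\big(M\,\mathrm{Var}\|X\|^2\big)=O(1)$. Events of vanishing probability in the simulation thus have vanishing probability in the frame. It suffices to prove the lemma for the simulation. There $m$ is a function of $(\mathcal D',G^*)$ which involves $G$ and $G^*$ only through $\tilde G$.

*Step 2: remove the direction of $X$.* We have $\|r-r'\|^2\lesssim s'\rho$, and $\|H\|_{\rm op}$ is bounded with probability tending to one. So $r$ can be replaced by $r'$ at a cost $\epsilon(s')$.

Let $u$ be the projection of $\Gamma\varphi$ orthogonal to $X$. Since $r'$ is independent of $(H,X)$, the discarded component contributes $o_{\mathbb P}(1)$. By lemma 4 it remains to show that

$$d^{-3/2}\,r'^T\tilde Gu\ \lesssim\ \|g\|\,\overline{\mathrm{tr}}(\Gamma\Gamma^T)^{1/2}. \tag{11}$$

Given $w$, the vector $Y$ depends on $G$ only through $GX$. So the restrictions of $\tilde G$ and $G^\circ$ to $X^\perp$ are independent standard normal matrices, independent of $(\mathcal S,GX,G^*X,r',Z,\Pi)$.

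*Step 3: replace the noise by its posterior mean.* By the last remark, the restriction of $G^\circ$ is independent of $(r',u)$ given $w$. Hence $r'^TG^\circ u=O_{\mathbb P}(d)$. Using (10), and then lemma 5 with $\eta=r'-g$,

$$b\,r'^T\tilde Gu=r'^TG^*u+O_{\mathbb P}(d)=g^TG^*u+o_{\mathbb P}(d^{3/2}). \tag{12}$$

*Step 4: bound the sensitivity of $g$.* Hold $(\mathcal S,Z,\Pi)$ fixed. The posterior law of $(X,Y)$ depends on $H'$ only through the factor $\exp(-|Y-H'X|^2/2\sigma_{s'}^2)$. Differentiating under the integral sign,

$$\frac{\partial g_k}{\partial H'_{ji}}=-\delta_{jk}\,\mathbb E(X_i|\mathcal D')+\sigma_{s'}^{-2}\,\mathrm{Cov}(r'_k,\,r'_jX_i\,|\,\mathcal D').$$

(To justify this for arbitrary $W$, take densities for $Y$ relative to a product Cauchy law. The factor and its derivatives are then bounded by polynomials in $|X|$, locally uniformly in $H'$.)

For any scalar $U$,

$$|\mathrm{Cov}(r',U|\mathcal D')|^2\le\|\mathrm{Cov}(r'|\mathcal D')\|_{\rm op}\,\mathbb E(U^2|\mathcal D').$$

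Summing over $i,j$ and using (9) with Cauchy–Schwarz gives, in Frobenius norm,

$$\mathbb E|\nabla_Gg|_F^2=O\big(d^{-1}(d^2+d^{1/2}d^2)\big)=O(d^{3/2}).$$

Given $w$, choose an orthonormal basis $(e_i)$ of $X^\perp$ that diagonalises the compression of $\Gamma\Gamma^T$ to $X^\perp$. Its eigenvalues $\lambda_i$ lie in $[0,1]$ and sum to at most $\mathrm{tr}(\Gamma\Gamma^T)$.

Divide the indices into blocks $I$ of size comparable to $d^{1/4}$. Let $g^I$ be $g$ averaged over the vectors $Ge_i$, $i\in I$. The Gaussian Poincaré inequality gives

$$\sum_I\mathbb E|g-g^I|^2=O(d^{3/2}). \tag{13}$$

*Step 5: evaluate.* Let $u_I$ be the component of $u$ in block $I$. By (10),

$$g^TG^*u=\sum_I(g-g^I)^TG^*u_I-a\sum_Ig^{IT}G^\circ u_I+b\sum_Ig^{IT}\tilde Gu_I.$$

In the first sum, $G^*$ is independent of $(w,g-g^I)$. By Cauchy–Schwarz and (13), its mean absolute value is $O\big((d\cdot d^{1/4}\cdot d^{3/2})^{1/2}\big)=O(d^{11/8})$.

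In the second, block $I$ of $G^\circ$ is independent of $(g^I,u)$ given $w$. Its mean absolute value is at most $\sum_I\mathbb E|g^I||u_I|=O\big((d^{3/4}\cdot d\cdot d)^{1/2}\big)=O(d^{11/8})$.

The third sum is $u\cdot z$, where $z=\sum_iz_ie_i$ and $z_i=g^{IT}\tilde Ge_i$ for $i\in I$. Since $z\perp X$,

$$(u\cdot z)^2=(\varphi\cdot\Gamma^Tz)^2\le d\sum_i\lambda_iz_i^2.$$

Given $w$ and $g^I$, the $z_i$ in block $I$ are independent $N(0,|g^I|^2)$. Replacing every $z_i^2$ by $|g^I|^2$ thus changes $\sum_i\lambda_iz_i^2$ by $O(d^{15/8})$ in mean. By (13), so does then replacing $|g^I|^2$ by $|g|^2$. Therefore

$$\sum_i\lambda_iz_i^2\le|g|^2\,\mathrm{tr}(\Gamma\Gamma^T)+o_{\mathbb P}(d^2).$$

Together with (12) this proves (11). ∎

## B Derivation of the lower bound

Call $\xi$ a *score* for $w$ given data $O$ if it is a function of $(w,O)$ and

$$\mathbb E[\xi\cdot f(w,O)]=-\mathbb E[\mathrm{div}_wf(w,O)]$$

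for all bounded fields $f$ that are smooth in $w$ with bounded derivative.

Bounding the Fisher information in a short message is an established route to lower bounds (Barnes et al., 2020). We need a form of the inequality of Van Trees (1968) that holds in probability.

**Lemma 7** *Let $\xi$ be such a score, with $\mathbb E\|\xi\|^2=O(1)$. Let $L$ and $F\succeq I$ be bounded matrices, and put $V=\overline{\mathrm{tr}}(LF^{-1}L^T)$. If $\|LF^{-1}\xi\|^2\lesssim V+\delta$ for a constant $\delta\ge0$, then every estimate $\hat u(O)$ has $\|Lw-\hat u\|^2\gtrsim V-\delta$.*

**Proof:** Pass to a subsequence along which $V$ converges, and fix $0<y'<y<\lim V-\delta$. Put $\Delta=Lw-\hat u$. Let $\chi\in[0,1]$ be a smooth function of $\|\Delta\|^2$, equal to $1$ below $y'$ and to $0$ above $y$.

The field $f=\chi F^{-1}L^T\Delta$ has divergence $\chi Vd+O(1)$. Hence

$$V\,\mathbb E\chi\le\mathbb E\big[\chi\,\|\Delta\|\,\|LF^{-1}\xi\|\big]+o(1)\le\sqrt{y(V+\delta)}\;\mathbb E\chi+o(1).$$

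In the limit $y(V+\delta)<V^2$, so $\mathbb E\chi\to0$. ∎

**Proof of theorem 2(a):** Put $F_t=I+\sum_{k\le t}\gamma_k^+L_k^TL_k$. This is the posterior precision of $w$ under the direct observations of section 3. Thus the matrix $P_t$ computed with $\gamma^+$ is the covariance of $x_t$ when $w$ has covariance $F_t^{-1}$.

Let $\mathcal S_t$ consist of the random numbers and $m_1,\dots,m_t$, and define

$$\xi_t=\mathbb E\Big(-w+\sigma^{-1}\sum_{k\le t}L_k^TH_k^Tn_k\ \Big|\ w,\mathcal S_t\Big).$$

The vector inside is the gradient in $w$ of the log joint density of $w$ and $(H_k,Y_k)_{k\le t}$. The memories are computed from the latter with independent randomness. So $\xi_t$ is a score given $\mathcal S_t$, and $\mathbb E\|\xi_t\|^2=O(1)$.

We prove by induction that

$$\|\Gamma\xi_t\|^2\lesssim\overline{\mathrm{tr}}(\Gamma F_t\Gamma^T)\quad\text{for every bounded }\Gamma. \tag{14}$$

This is clear for $\xi_0=-w$. Assume it for $t-1$. Replace frame $t$ by a frame of type $s<s'$, and let $m$ be any function of $\mathcal D_s$ with $o(d^2)$ bits.

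Given $(w,\mathcal S_{t-1})$, the message $m$ is independent of the earlier frames. A score given $(\mathcal S_{t-1},m)$ is therefore

$$\xi=\xi_{t-1}+L_t^T(\psi+\psi'),\qquad \psi=\sigma_s^{-2}\,\mathbb E(H^Tr\,|\,w,\mathcal S_{t-1},m).$$

Here $\psi'$ is $\sqrt s$ times the conditional mean of the noise in the side observation of $X$, so $\|\psi'\|^2\lesssim s$.

Apply lemma 6 with the matrix $L_t\Gamma^T$, taking $\varphi$ to be $\Gamma L_t^T\psi$ normalised. The left side in that lemma has bounded second moment, and its conditional mean is $\|\Gamma L_t^T\psi\|$. By Jensen's inequality this conditional mean obeys the same bound.

Next, for any function $y$ of $(w,\mathcal S_{t-1})$, the variable $\langle y,H^Tr\rangle$ has conditional second moment $O(\|y\|^2/d)$. The cross term between $\Gamma\xi_{t-1}$ and $\Gamma L_t^T\psi$ therefore vanishes. Combining these facts,

$$\|\Gamma\xi\|^2\lesssim\overline{\mathrm{tr}}\Big(\Gamma\big[F_{t-1}+\alpha_tJ_t(v(s'))L_t^TL_t\big]\Gamma^T\Big)+\epsilon(s')\|\Gamma\|_{\rm op}^2. \tag{15}$$

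Now take any estimate of $X_t$ based on $\mathcal D_s$. Clip its coordinates to $[-d,d]$ and round them to multiples of $d^{-2}$. Its error grows by at most $o_{\mathbb P}(1)$, and it becomes a message of $O(d\log d)$ bits. So (15) and lemma 7 give

$$v(s)\ge V_t\big(\alpha_tJ_t(v(s'))\big)-\epsilon(s')\qquad(0\le s<s').$$

Put $v_*=\liminf_{s\downarrow0}v(s)$ and $\gamma_*=\alpha_tJ_t(v_*)$. Let first $s$ and then $s'$ tend to zero along a sequence attaining $v_*$. This gives $v_*\ge V_t(\gamma_*)$, and hence

$$\gamma_*\le\alpha_tJ_t(V_t(\gamma_*)).$$

The right side of (6) is bounded and continuous, so (6) has a root at or above $\gamma_*$. Thus $\gamma_*\le\gamma_t^+$.

Now use (15) with $s=0$ and $m=m_t$, and let $s'\to0$ along the same sequence. This proves (14).

Finally, append a clipped and rounded copy of $\Gamma\hat x_t$ to $m_t$, which leaves the memory $o(d^2)$. Lemma 7, with $Lw=\Gamma x_t$, $F=F_t$ and $\delta=0$, gives $\mathrm{err}_t\gtrsim e_t(\gamma^+)$. ∎

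## C Asymptotic accuracy of the algorithm

The analysis uses the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). Write $u\approx u'$ when $\|u-u'\|\to0$ in probability.

### C.1 Conditioning

**Lemma 8** *Let $H$ have independent $N(0,1/d)$ entries and be independent of data $\mathcal F$ that determine $X$. Form a fixed number of products $HX,Hu_1,H^Tg_1,Hu_2,\dots$. Suppose each argument has $\|\cdot\|=O_{\mathbb P}(1)$ and is determined by $\mathcal F$ and the earlier products.*

*Let $e_0,e_1,\dots$ and $e'_1,e'_2,\dots$ be the Gram–Schmidt vectors of $X,u_1,\dots$ and of $g_1,g_2,\dots$. Then there are independent standard normal vectors $a_k,b_k$, independent of $\mathcal F$, such that*

$$HX=\|X\|a_0,\qquad Hu_k\approx\mathcal Au_k+\mathcal B^Tu_k,\qquad H^Tg_k\approx\mathcal Bg_k+\mathcal A^Tg_k,$$

*where $\mathcal A=d^{-1/2}\sum_ka_ke_k^T$ and $\mathcal B=d^{-1/2}\sum_kb_ke_k'^T$.*

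**Proof:** Insert an arbitrary new direction whenever Gram–Schmidt meets a dependent vector. Reveal $He_0,He_1,H^Te'_1,He_2,\dots$ in turn. At each stage the compression of $H$ to the unused directions is still a Gaussian matrix, independent of the past.

The unrevealed part of $\sqrt d\,He_k$ is thus standard normal on the complement of $e'_1,\dots,e'_{k-1}$. Complete it with independent normal components to form $a_k$. Form $b_k$ likewise from $\sqrt d\,H^Te'_k$. The parts already revealed are

$$\sqrt d\,e'_j\cdot He_k=b_j\cdot e_k\quad(j<k),\qquad \sqrt d\,e_j\cdot H^Te'_k=a_j\cdot e'_k\quad(j\le k).$$

So $\sqrt d\,(H-\mathcal A-\mathcal B^T)e_k$ is a combination of the $e'_j$, with coefficients $-a_k\cdot e'_j$ for $j<k$ and $-b_j\cdot e_k$ for $j\ge k$. Each is a standard normal scalar. This proves the first approximation, and the second is symmetric. ∎

### C.2 Frame tracking

**Proof of theorem 2(b):** Take each $f_k$ to be a finite sum of products of a smooth, compactly supported function of $\omega$ and an indicator function of $Z$. Such functions are dense in $L^2$. By (4) and (7), $\mu_k^2/\nu_k$ can thus be made as close as we wish to $J_t(V_t(\gamma^{(k-1)}))$.

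Call a vector $y$ *white* if $\langle y,\Gamma y\rangle-\overline{\mathrm{tr}}\,\Gamma\to0$ in probability for every bounded square $\Gamma$. Whiteness is preserved on appending a unit combination of finitely many fresh standard normal vectors, even if its coefficients depend on them.

We show by induction over frames and passes that

$$\omega_k\approx\mathcal Au_k,\qquad R_k\approx X_t+N_k/\sqrt{\gamma^{(k)}},$$

where $w$, the final noises of earlier frames and $N_k$ together form a white vector. In lemma 8, $\mathcal F$ contains $w$, the earlier frames, $n_t$ and the randomness of the kernel.

The estimates are the linear Kalman estimates for these pseudo-observations. Whiteness therefore gives their quadratic errors the values computed from (3). In particular, the normalised Gram matrix of $(X_t,u_k)$ tends to the covariance of $(\omega+\zeta,\omega)$ at variance $V_t(\gamma^{(k-1)})$.

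The first claim holds for $k=1$, since $u_1$ is independent of the $b_i$. Suppose that it holds for $k$. The entries of $\mathcal Au_k$ are $\sum_i\theta_ia_{ij}$, with $\theta_i=e_i\cdot u_k/\sqrt d$. Given $X_t$, the rows $(a_{0j},a_{1j},\dots,Z_{tj})$ are independent and identically distributed. Since $f_k$ is bounded and Lipschitz in $\omega$, the law of large numbers holds uniformly over bounded $\theta$. Gaussian integration by parts then gives

$$\mathcal A^Tg_k\approx\alpha_t(\mu_kX_t+c_ku_k),\qquad \|g_k\|^2\to\alpha_t\nu_k.$$

Hence $R_k\approx X_t+\mathcal Bg_k/(\alpha_t\mu_k)$. The vector $\mathcal Bg_k$ is $\|g_k\|$ times a unit combination of the $b_i$, which proves the second claim.

Up to a negligible error, $u_{k+1}$ is now $CK\mathcal Bg_k/(\alpha_t\mu_k)$ plus a vector independent of the $b_i$. Since $\langle b_i,CKb_j\rangle-\delta_{ij}\overline{\mathrm{tr}}(CK)\to0$, we have $\mathcal B^Tu_{k+1}\approx\beta_{k+1}g_k$. This is the first claim for $k+1$.

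The iterates of $\gamma\mapsto\alpha_tJ_t(V_t(\gamma))$, started at zero, increase to the least root of (6). Any fixed iterate is continuous in the earlier precisions and in the approximation errors. Choose the numbers of passes and the tolerances backwards from frame $t$. This brings all precisions arbitrarily close to $\gamma^-$. Clipping and rounding as in appendix B have negligible effect. ∎

### C.3 Serial tracking

**Proof of theorem 1:** Divide every frame into $\kappa$ equal sub-frames, with $A=I$ and $B=0$ between them. A serial tracker is a frame tracker for the divided sequence. By theorem 2(a), its error is bounded below using cumulative precisions that satisfy

$$y_i-y_{i-1}=\frac{\alpha_t}\kappa J_t(V_t(y_i)),\qquad y_0=0.$$

By C.2, one pass per sub-frame attains, to any tolerance, the same recursion with $y_{i-1}$ in place of $y_i$ on the right.

In either case $\alpha_t$ equals a Riemann sum, of mesh $O(1/\kappa)$, for $\int_0^{y_\kappa}\mathrm d\gamma/J_t(V_t(\gamma))$. The integrand is continuous, and bounded above and away from zero. So, frame by frame, both values of $y_\kappa$ converge to the solution of (5) as $\kappa\to\infty$. Since $e_t$ is Lipschitz in the precisions uniformly in $d$, both parts follow. ∎

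## D The clutter information function

Let $\phi$ be the standard normal density, and write $\bar q=1-q$. Rescaling the formula in section 3 gives $J=\tau^{-2}I(\lambda\tau)$, where

$$I(x)=\frac{\bar q^{\,2}}x\,\mathbb E\,\frac{\big(\sum_zz\phi(z)\big)^2}{qx+\bar q\sum_z\phi(z)}$$

and the sums run over a Poisson set of density $x$.

Given their magnitudes, the points have independent signs, so the cross terms vanish. Mecke's formula and the Poisson Laplace functional then give

$$I(x)=\bar q^{\,2}\int z^2\phi(z)^2\int_0^\infty e^{-\bar q\phi(z)y-x\Psi(y)}\,\mathrm dy\,\mathrm dz,\qquad \Psi(y)=qy+\int\big(1-e^{-\bar qy\phi(z)}\big)\mathrm dz.$$

So $I$ is positive and non-increasing.

Since $\Psi'\ge q$ and $\Psi(y)\le y$, we have $\Psi(c^{1/q}y)\ge c\Psi(y)$ for $c\ge1$. Changing variable in the inner integral gives $I(cx)\ge c^{-1/q}I(x)$. Thus $\tau^{2+1/q}J$ is non-decreasing in $\tau$.

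**Proof of proposition 3:** The case $V_t(0)=0$ is trivial. Otherwise $V=V_t(\gamma)$ is the average of $l/(1+\gamma l)$ over the limiting spectrum $l$ of $C\bar P_tC^T$.

When $Z=Y$, equation (6) reads $\gamma(V+\sigma^2)=\alpha_t$, and the left side is strictly increasing.

For clutter, write (6) as $\gamma\tau^{2+1/q}=\alpha_t\tau^{2+1/q}J$. The right side is non-increasing in $\gamma$. By Cauchy–Schwarz, $-\gamma\,\mathrm dV/\mathrm d\gamma\le V-V^2/V_t(0)$. The left side is therefore strictly increasing provided that

$$\Big(1+\frac1{2q}\Big)\Big(V-\frac{V^2}{V_t(0)}\Big)-V<\sigma^2.$$

The maximum over $V$ of the expression on the left is $V_t(0)/\big(8q(1+2q)\big)$, which is less than $\sigma^2$ by hypothesis. ∎
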